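# WHY SPECTRAL COVERAGE CONTROLS LOW-RANK UPDATES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient update of a low-rank product depends on the coordinates of its factors. The main theorem of *When Spectral Accuracy Controls Low-Rank Updates* bounds this dependence by the square root of a spectral objective gap, provided that an optimality certificate covers the gradient. We prove that theorem in full generality from two short estimates. First, adding the budget multipliers to the two partial traces of the certificate makes them equal, so a boundary optimum can be treated like an interior one. Second, the product response is a Gram operator, so one norm inequality handles both factors. The argument needs no inverse normal cone, no averaging of growth bounds and no pseudoinverse factorization. It also gives a sharp constant, and a coverage coefficient that is never larger than the original one and can be smaller by an arbitrary factor.

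## 1 INTRODUCTION

Replacing the factors of $UV$ by $(UG,G^{-1}V)$ preserves the product but changes the next gradient step (Arora et al., 2018; Zhang et al., 2025). Suppose $G$ is chosen by approximately minimizing a spectral function of the curvature over a bounded set. Theorem 1 of Anonymous (2026), which we call the *source paper*, converts the error of this minimization into an error bound for the step.

The source proof, the only earlier one known to us, has two technical parts. To allow boundary optima, it transfers the optimality condition to the set of inverse coordinates, proves two growth bounds and averages them. To reach the step, it factors each gradient block through the square root of a possibly singular matrix. *Do boundary optima and singular certificates need these constructions?* We show that both can be dropped.

**A one-coordinate example.** On $1\le t\le2$, the objective $F(t)=t^{-1}+3t$ is smallest at $t=1$, with multiplier $2$. Adding the multiplier to the coefficient of $t^{-1}$ makes the two coefficients equal, and

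$$F(t)-F(1)=3(t+t^{-1}-2)+2(1-t^{-1}).$$

The last term is nonnegative by feasibility, and discarding it gives a growth bound. The same calculation works for noncommuting matrices.

**Contributions.**

- **A two-estimate proof.** Theorem 1 contains the source theorem with no added hypothesis. Its complete proof is Appendix A.1, which uses elementary matrix facts and no result of the source paper.
- **A sharper bound from the same proof.** The resulting constant is attained, and the improvement in the coverage coefficient is unbounded (Proposition 2).

## 2 THE COORDINATE PROBLEM

We use the setting and notation of the source theorem, in which the reference coordinate is $I$. Let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$ have any ranks, and fix a product gradient $D\in\mathbb R^{m\times n}$. The *factor space* consists of pairs $(X,Y)\in\mathbb R^{m\times k}\times\mathbb R^{k\times n}$. All inner products are Frobenius, and PSD means symmetric positive semidefinite.

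**The response.** In coordinates $T=GG^\top$, a simultaneous factor-gradient step of size $\eta$ changes the product by $-\eta\mathcal P_T(D)+\eta^2D(UV)^\top D$. The coordinates enter only through the *product response*

$$\mathcal P_T(D)=UTU^\top D+DV^\top T^{-1}V. \tag{1}$$

**The budget and the objective.** The feasible coordinates form the order interval

$$\overline{\mathcal Q}=\{T:\underline T\preceq T\preceq\overline T\},\qquad 0\prec\underline T\preceq I\preceq\overline T,\qquad \underline T\prec\overline T,$$

whose endpoints need not commute. Put $\ell_0=\lambda_{\min}(\underline T)$ and $u_0=\lambda_{\max}(\overline T)$.

The curvature $H$ is a PSD operator on the factor space. The criterion $\Phi$ is a real-valued function of such operators that is convex, orthogonally invariant and Loewner-monotone. The coordinate objective is

$$F_\Phi(T)=\Phi\big(H^{1/2}\mathcal W(T)H^{1/2}\big),\qquad \mathcal W(T)(X,Y)=(XT^{-1},TY).$$

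For $T\succ0$, the operator $\mathcal W(T)$ is self-adjoint and positive definite, with inverse $\mathcal W(T^{-1})$.

## 3 FROM BALANCED CERTIFICATES TO UPDATE ACCURACY

**The certificate.** Fix a PSD subgradient $\Xi$ of $\Phi$ at $H$, so that

$$\Phi(A)-\Phi(H)\ge\operatorname{Tr}\big(\Xi(A-H)\big)\qquad\text{for all }A\succeq0. \tag{2}$$

Write $B=H^{1/2}\Xi H^{1/2}$ as $\sum_jq_jq_j^\top$ with $q_j=(X_j,Y_j)$. Its partial traces $P_U=\sum_jX_j^\top X_j$ and $P_V=\sum_jY_jY_j^\top$ are PSD and satisfy

$$\operatorname{Tr}(B\mathcal W(T))=\langle P_U,T^{-1}\rangle+\langle P_V,T\rangle. \tag{3}$$

The hypothesis of the source theorem is that there are multipliers $\Lambda_u,\Lambda_l\succeq0$ with

$$P_V-P_U+\Lambda_u-\Lambda_l=0,\qquad \langle\Lambda_u,\overline T-I\rangle=\langle\Lambda_l,I-\underline T\rangle=0. \tag{4}$$

Its conclusion involves the quantities

$$\begin{aligned}
\mathsf P_\Phi&=\tfrac12(P_U+P_V), & Q_D&=U^\top DD^\top U+VD^\top DV^\top,\\
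\kappa_\Phi(D)&=\inf\{c\ge0:Q_D\preceq c\,\mathsf P_\Phi\},\qquad & C_{\mathcal Q}&=\sqrt{u_0}\,\|U\|_{\rm op}+\ell_0^{-1/2}\|V\|_{\rm op}.
\end{aligned}$$

**Balancing the certificate.** The first equation of (4) says that two PSD matrices coincide. We work with their common value,

$$\widehat{\mathsf P}:=P_U+\Lambda_l=P_V+\Lambda_u=\mathsf P_\Phi+\tfrac12(\Lambda_l+\Lambda_u)\succeq\mathsf P_\Phi. \tag{5}$$

Accordingly, define

$$\widehat\kappa(D)=\inf\{c\ge0:Q_D\preceq c\,\widehat{\mathsf P}\},\qquad \widehat C=\big(u_0\|U\|_{\rm op}^2+\ell_0^{-1}\|V\|_{\rm op}^2\big)^{1/2}.$$

**Theorem 1 (Response accuracy from a balanced certificate).** *Assume (4) and $\kappa_\Phi(D)<\infty$. For every $T\in\overline{\mathcal Q}$, the gap $\delta=F_\Phi(T)-F_\Phi(I)$ is nonnegative and*

$$\|\mathcal P_T(D)-\mathcal P_I(D)\|_F\ \le\ \widehat C\sqrt{\widehat\kappa(D)\,\delta}\ \le\ C_{\mathcal Q}\sqrt{\kappa_\Phi(D)\,\delta}. \tag{6}$$

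The inequality between the outer terms is the source theorem. It includes repeated eigenvalues, singular curvature, boundary optima and rank-deficient factors.

**Proof idea and use.** Put $\Delta=(T^{-1}-I)+(T-I)$. Pair the first summand with $P_U+\Lambda_l$ and the second with $P_V+\Lambda_u$. Both multiplier terms are nonpositive by feasibility, so $\langle\widehat{\mathsf P},\Delta\rangle\le\delta$.

Next, $\mathcal P_T=J\mathcal W(T)J^*$, where $J$ is the differential of the product. One operator-norm inequality therefore bounds the squared response change by $\widehat C^2\langle Q_D,\Delta\rangle$. The definition of $\widehat\kappa(D)$ joins the two estimates (Appendix A.1). An inexact reference adds one term to the same calculation (Appendix A.2).

## 4 QUANTIFYING THE IMPROVEMENT

The first inequality in (6) is sharp, while the second can lose an arbitrary factor.

**Proposition 2 (Equality and gain in coverage).** *The following hold already for $m=n=1$, $k=2$ and $\Phi=\operatorname{Tr}$.*

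1. *Let $u>1$, and let $a,b\ge0$ not both vanish. On the budget $u^{-1}I\preceq T\preceq uI$, there is an instance with $\|U\|_{\rm op}=a$ and $\|V\|_{\rm op}=b$ in which the first two terms of (6) are equal and positive at a feasible $T$.*
2. *On one fixed budget, for every $\varepsilon>0$ there is an instance with $\kappa_\Phi(D)/\widehat\kappa(D)=1+1/\varepsilon$.*

Appendix B gives both constructions.

## 5 RELATED WORK

**Spectral certificates and growth bounds.** The problem, the notion of coverage, the outer inequality in (6) and the use of $T+T^{-1}-2I$ as an intermediate quantity are due to Anonymous (2026). Appendix C compares the two proofs step by step. Cui et al. (2017) study quadratic growth for convex spectral problems. Li (2026) gives residual certificates for Kronecker metrics. Kim (2026, Lemma 3) treats $\operatorname{tr}(AT)+\operatorname{tr}(A'T^{-1})$ on the whole positive definite cone by completing a square.

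**Absorbing multipliers.** Our first estimate is a weak-duality calculation (Boyd & Vandenberghe, 2004, Chapter 5), with the lower constraint imposed on $T^{-1}$. Absorbing PSD multipliers into the data, so that a boundary optimum satisfies an interior condition, is known in information theory as *enhancement* (Weingarten et al., 2006; Liu & Viswanath, 2007). Equation (5) applies that idea to the present objective.

**Low-rank updates.** Formula (1) appears in Arora et al. (2018) and, with its dependence on $T$, in Zhang et al. (2025). Writing a response through the Gram operator of a Jacobian is standard, for example in the neural tangent kernel (Jacot et al., 2018). The sum $\|U\|_{\rm op}^2+\|V\|_{\rm op}^2$ behind $\widehat C$ is the known largest Hessian eigenvalue at a minimizer of matrix factorization (Castin et al., 2026).

## 6 LIMITATIONS

We treat the general response theorem of the source paper. Its separate results on largest-eigenvalue geometry and block extrema are not reproved. At an interior optimum the multipliers vanish, so our first estimate agrees with the original one and only the second is simplified. Proposition 2 concerns arbitrary PSD curvature, as the theorem does. Better constants may hold for particular losses.

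## 7 CONCLUSION

The objective gap is at least $\langle\widehat{\mathsf P},\Delta\rangle$, and the squared response change is at most $\widehat C^2\langle Q_D,\Delta\rangle$. The same PSD matrix $\Delta$ occurs in both estimates, so an order comparison between the gradient matrix and the certificate controls the update.

## A BALANCED CERTIFICATES AND RESPONSE ACCURACY

We use two textbook facts about the PSD order. Pairing with a PSD matrix preserves it, because $\langle A,A'\rangle=\|A^{1/2}A'^{1/2}\|_F^2\ge0$ for $A,A'\succeq0$. Inversion reverses it, because for $0\prec L\preceq T$,

$$L^{-1}-T^{-1}=T^{-1}(T-L)T^{-1}+(L^{-1}-T^{-1})L(L^{-1}-T^{-1})\succeq0.$$

### A.1 Proof of Theorem 1

Fix $T\in\overline{\mathcal Q}$. Put $W=\mathcal W(T)$ and $\Delta=T+T^{-1}-2I=(T-I)T^{-1}(T-I)\succeq0$.

**The gap.** Feasibility gives

$$T-I\preceq\overline T-I,\qquad T^{-1}-I\preceq\underline T^{-1}-I\preceq\ell_0^{-1}(I-\underline T).$$

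The last step is $t^{-1}-1\le(1-t)/\ell_0$ for the eigenvalues $t\in[\ell_0,1]$ of $\underline T$. By (4), it follows that $\langle\Lambda_u,T-I\rangle\le0$ and $\langle\Lambda_l,T^{-1}-I\rangle\le0$. Using (5), then (3), then (2) with $A=H^{1/2}WH^{1/2}$, we obtain

$$0\le\langle\widehat{\mathsf P},\Delta\rangle=\langle P_U+\Lambda_l,T^{-1}-I\rangle+\langle P_V+\Lambda_u,T-I\rangle\le\operatorname{Tr}\big(B(W-I)\big)\le\delta. \tag{7}$$

**The response.** Let $J(X,Y)=XV+UY$ and $g=J^*D=(DV^\top,U^\top D)$. Formula (1) says that $\mathcal P_T=JWJ^*$. It also gives

$$\|JW^{1/2}\|_{\rm op}^2=\|\mathcal P_T\|_{\rm op}\le\|UTU^\top\|_{\rm op}+\|V^\top T^{-1}V\|_{\rm op}\le\widehat C^2.$$

Since $W+W^{-1}-2I$ maps $(X,Y)$ to $(X\Delta,\Delta Y)$,

$$\begin{aligned}
\|\mathcal P_T(D)-\mathcal P_I(D)\|_F^2&=\big\|JW^{1/2}(W^{1/2}-W^{-1/2})g\big\|_F^2\\
&\le\widehat C^2\big\langle g,(W+W^{-1}-2I)g\big\rangle=\widehat C^2\langle Q_D,\Delta\rangle.
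\end{aligned} \tag{8}$$

**Coverage.** By (5), $\widehat\kappa(D)\le\kappa_\Phi(D)<\infty$. The PSD cone is closed, so $Q_D\preceq\widehat\kappa(D)\widehat{\mathsf P}$. Hence (7) gives $\langle Q_D,\Delta\rangle\le\widehat\kappa(D)\,\delta$. Substituting this in (8) and noting $\widehat C\le C_{\mathcal Q}$ proves (6). ∎

### A.2 Approximate optimality

Keep the complementarity conditions in (4), but allow a residual $E=P_V-P_U+\Lambda_u-\Lambda_l$. Define $\widehat{\mathsf P}=\mathsf P_\Phi+\frac12(\Lambda_l+\Lambda_u)$. Then $P_U+\Lambda_l=\widehat{\mathsf P}-E/2$ and $P_V+\Lambda_u=\widehat{\mathsf P}+E/2$, so the calculation in (7) gives

$$\langle\widehat{\mathsf P},\Delta\rangle+\tfrac12\langle E,T-T^{-1}\rangle\le\delta.$$

Estimate (8) does not involve the certificate. Thus (6) holds with $\delta$ replaced by $\delta+\frac12\|E\|_F\|T-T^{-1}\|_F$. Since $\|T-T^{-1}\|_F\le\|T-I\|_F+\|T^{-1}-I\|_F$, this also recovers the residual correction (18) of the source paper.

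## B EXACT EXAMPLES

Take $m=n=1$, $k=2$, $D=1$, $\Phi=\operatorname{Tr}$ and $\Xi=I$. Any two PSD matrices $P_U,P_V$ occur as partial traces, by choosing $H(X,Y)=(XP_U,P_VY)$. Then

$$F_\Phi(T)=\langle P_U,T^{-1}\rangle+\langle P_V,T\rangle,\qquad Q_D=U^\top U+VV^\top.$$

### B.1 Proof of Proposition 2

**Equality.** Let $U=(a,0)$, $V=(0,b)^\top$ and $P_U=P_V=\operatorname{diag}(a^2,b^2)$, with zero multipliers. Then $Q_D=\widehat{\mathsf P}$, so $\widehat\kappa(D)=1$, and $\widehat C^2=u(a^2+b^2)$. At $T=\operatorname{diag}(u,u^{-1})$,

$$\delta=\frac{(u-1)^2}{u}(a^2+b^2),\qquad \mathcal P_T(D)-\mathcal P_I(D)=(u-1)(a^2+b^2)=\widehat C\sqrt\delta.$$

**Gain in coverage.** Let $\Pi_\pm$ be the orthogonal projectors onto the lines through $(1,\pm1)^\top$. Take $\underline T=I-\frac12\Pi_+$ and $\overline T=I+\Pi_-$, and set

$$P_U=\begin{pmatrix}1&\varepsilon\\ \varepsilon&\varepsilon^2\end{pmatrix},\qquad P_V=\begin{pmatrix}1&-\varepsilon\\ -\varepsilon&\varepsilon^2\end{pmatrix},\qquad \Lambda_l=2\varepsilon\Pi_-,\qquad \Lambda_u=2\varepsilon\Pi_+.$$

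Since $\Pi_+\Pi_-=0$, complementarity holds. Direct addition verifies the rest of (4) and gives

$$\mathsf P_\Phi=\operatorname{diag}(1,\varepsilon^2),\qquad \widehat{\mathsf P}=\operatorname{diag}(1+\varepsilon,\varepsilon+\varepsilon^2).$$

For $U=(0,1)$ and $V=0$ we have $Q_D=\operatorname{diag}(0,1)$. Hence $\kappa_\Phi(D)=\varepsilon^{-2}$ and $\widehat\kappa(D)=(\varepsilon+\varepsilon^2)^{-1}$. ∎

### B.2 Why convexity of the budget is not enough

The order-interval structure enters the gap estimate only through the two sign conditions before (7). Convexity and first-order optimality cannot replace it.

Take $P_U=0$, $P_V=I$, $U=(1,0)$ and $V=0$, so that $\kappa_\Phi(D)=2$. On the segment $T_t=\operatorname{diag}(1+t,1-t)$ with $|t|\le\frac12$, the objective is constant and $\langle P_V-P_U,T_t-I\rangle=0$. Nevertheless, $\mathcal P_{T_t}(D)-\mathcal P_I(D)=t$.

## C COMPARISON WITH THE CLOSEST PROOF

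Both proofs use the subgradient inequality, order reversal under inversion and the matrix $\Delta$. The splitting of $W-I$ in (8) is the operator form of two blockwise identities in the source proof. Table 1 lists what changes.

Table 1: The proof in Appendices A.2–A.3 of the source paper and the proof in Appendix A.1 above.

| Task | Source proof | This proof |
|---|---|---|
| Use complementarity | Deduce zero matrix products, then four identities for the endpoints and their inverses | Use the two scalar equations as given |
| Handle the boundary | Establish normal-cone inequalities for the budget and for its inverse | Check one sign for each multiplier |
| Bound the gap from below | Prove separate bounds for $P_U$ and $P_V$, then average | Use (7), which implies both bounds |
| Use coverage | Factor both gradient blocks through $\mathsf P_\Phi^{1/2}$ by range inclusion and pseudoinverses, with norm bounds (a case of Douglas, 1966) | Pair $Q_D\preceq\widehat\kappa(D)\widehat{\mathsf P}$ with $\Delta$ |
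| Bound the response | Estimate the two factored terms and add | Use (8) |
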